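\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\numberwithin{remark}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\sn}{\mathbf{s}_n}
\newcommand{\cv}{\mathrm{cv}}
\newcommand{\cvb}{\overline{\mathrm{cv}}}
\newcommand{\pto}{\overset{p}{\rightarrow}}
\newcommand{\mb}[1]{\mathbf{#1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\renewcommand{\baselinestretch}{1.15}

\begin{document}

\title{Short Proofs of Size Control for\\ Spatial Correlation Robust Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
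M\"uller and Watson show that projection, fixed-$b$ kernel and principal
component t-tests, with critical values calibrated in a Gaussian benchmark
model, control size in large samples under weak spatial correlation. We give a
short proof of this theorem in its original setting, with i.i.d.\ locations and
a stationary field that obeys Lahiri's central limit theorem. Each standard
error is written as the length of a weighted sum with vector-valued weights, so
that one second-moment bound covers all the tests. For a bounded number of
principal components, size control is also shown to hold without a gap between
eigenvalues. A separate short argument proves M\"uller and Watson's sufficient
condition for finite-sample size control in Gaussian models whose covariance
matrix is a mixture.

\medskip
Key Words: Confidence interval, HAR, Random field, Principal components

JEL: C12, C20
\end{abstract}

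\section{Introduction}

Standard errors for spatial data must reflect both the correlation between
nearby observations and the uneven spread of observations over space. When the
density of locations is not uniform, the Student-t and fixed-$b$ critical values
familiar from time series can be invalid even under weak correlation. M\"uller
and Watson (2021), henceforth MW, established this and proposed a remedy: take a
critical value that is valid in a one-parameter Gaussian benchmark model. Their
main theorem (their Theorem 7) says that the resulting test controls size
asymptotically under generic weak correlation. It is the large-sample
justification of their spatial correlation principal components (SCPC) method,
and this paper gives it a simpler proof.\footnote{Theorem numbers and
comparisons refer to the February 2021 arXiv version of MW. We know of no other
proof, but have not examined the appendix of the 2022 journal version.}

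To fix ideas, let $y_l=\mu+u_l$ be observed at location $s_l$, $l=1,\ldots,n$.
Under $H_0:\mu=\mu_0$, each of the squared t-statistics in the theorem can be
written as
\begin{equation}
\tau_n^2=\frac{\left(\sum_{l}u_l\right)^2}
{\left\|\sum_{l}\hat{\mb w}_l\,u_l\right\|^2},\label{eq:ratio}
\end{equation}
where the weights $\hat{\mb w}_l$ depend only on the locations and lie in the
space $\ell^2$ of square summable sequences. MW begin with finitely many
nonrandom weight functions and extend the limit theory in stages. To reach
kernel estimators and SCPC, they adapt results of Rosasco, Belkin and De Vito
(2010) to demeaned kernels. This involves perturbation bounds in a reproducing
kernel Hilbert space, rotations that align sample and population eigenfunctions,
and an induction over eigenspaces. Further arguments then remove a truncation
and show that the spectra of the truncated operators converge.

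We work with (\ref{eq:ratio}) directly. A uniformly small change in the weights
has a small effect on the normalized sum, whatever the dimension of the weights.
So it is enough to check that the weights converge uniformly. For a kernel
estimator they are the values of a fixed function minus their sample mean, and
the check is the law of large numbers. For SCPC they are those same vectors
multiplied by a continuous function of their sample covariance matrix, and the
check is again the law of large numbers. No sample eigenfunction has to be
matched with a population eigenfunction.

The paper thus provides (i) a short proof of MW's Theorem 7 for all the
statistics it covers; (ii) size control for SCPC with a bounded number of
components without MW's eigenvalue gap condition; and (iii) a short proof of
their finite-sample Gaussian result (their Theorem 8), in which a linear matrix
inequality replaces a matrix convexity lemma and the analysis of a
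characteristic polynomial. No result of MW is assumed. As in MW, asymptotic
normality of scalar weighted averages of the data comes from Lahiri (2003).

Several ingredients are borrowed. The idea that the benchmark model reproduces
every weak-correlation limit is MW's. So are the use of Mercer's expansion, the
scalar form of our second-moment bound, and the comparison of partial sums of
eigenvalues in the finite-sample result. Treating a quadratic form as the
squared norm of a Hilbert space valued sum is a standard device for degenerate
V-statistics; see, for instance, Dehling, Sharipov and Wendler (2015). The
passage from a kernel matrix to a covariance operator is the basis of kernel
principal components (Sch\"olkopf, Smola and M\"uller (1998), Zwald and
Blanchard (2005)), and it also underlies Rosasco, Belkin and De Vito (2010).

Section 2 describes the tests. Section 3 derives their large-sample null
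distribution. Section 4 contains the results on size control. All proofs are in
the appendix.

\section{Spatial t-statistics and their critical values}

The locations $\sn=(s_1,\ldots,s_n)$ are i.i.d.\ with distribution $G$, whose
density $g$ is continuous and positive on a compact set $\cS\subset\R^d$.
Discarding a null set, we take $\cS$ to be the support of $G$. Write $\mb l$ for
the $n\times1$ vector of ones and $\mb M=\mb I-\mb l\mb l'/n$. All probabilities
are computed under the null hypothesis.

For a continuous positive semidefinite kernel $k$ on $\cS\times\cS$, let $\mb K$
be the matrix with entries $k(s_l,s_m)$, and let
\[
\bar k(r,s)=k(r,s)-\int k(r,z)\,dG(z)-\int k(z,s)\,dG(z)+\iint k\,dG\,dG .
\]
The kernel $\bar k$ is also continuous and positive semidefinite. The
eigenvalues of its integral operator on $L^2(G)$ are denoted
$\lambda_1\geq\lambda_2\geq\cdots\geq0$.

MW's theorem concerns
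$\tau_n^2=(\mb l'\mb u)^2/\mb u'\mb Q_n\mb u$, which we set to $\infty$ if the
denominator vanishes, for the following choices of $\mb Q_n$.

\begin{itemize}
\item[(a)] \emph{Projection estimators} (MW's Theorems 2 and 3).
$\mb Q_n=\hat{\mb W}\hat{\mb W}'$ or $\mb M\hat{\mb W}\hat{\mb W}'\mb M$. The
$n\times q$ matrix $\hat{\mb W}$ has rows $\hat{\mb w}(s_l)'$, the function
$\hat{\mb w}$ may depend on $\sn$, and
$\sup_s\|\hat{\mb w}(s)-\mb w(s)\|\pto0$ for a nonrandom, continuous and nonzero
$\mb w:\cS\to\R^q$ with $\int\mb w\,dG=0$.

\item[(b)] \emph{Fixed-$b$ kernel estimators} (MW's Theorem 4).
$\mb Q_n=\mb M\mb K\mb M$. We exclude $\bar k=0$, for which $\mb Q_n=0$.

\item[(c)] \emph{SCPC} (MW's Corollary 6).
$\mb Q_n=q^{-1}\sum_{j=1}^q\mb r_j\mb r_j'$, where the $\mb r_j$ are orthogonal
eigenvectors of $\mb M\mb K\mb M$ for its $q$ largest eigenvalues,
$\mb r_j'\mb r_j=n$, and $\lambda_q>\lambda_{q+1}$. MW's choice of kernel is
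$k(r,s)=\exp(-c_0\|r-s\|)$ with fixed $c_0>0$.
\end{itemize}

The benchmark model is given by a continuous and absolutely integrable
covariance function $\sigma_B^0$ on $\R^d$ with $\int\sigma_B^0>0$. Under
$\PP^0_c$, the vector $\mb u$ is Gaussian given $\sn$, with mean zero and
covariances $\sigma_B^0(c(s_l-s_m))$. Fix $\alpha\in(0,1)$ and positive
constants $c_{n,0}$ with $c_{n,0}^d/n\to0$. The critical value is any function
$\cv_n$ of $\sn$ such that
\begin{equation}
\sup_{c\geq c_{n,0}}\PP_c^0(\tau_n^2\geq\cv_n^2\mid\sn)\leq\alpha .
\label{eq:cv}
\end{equation}

\section{Large-sample analysis}

\subsection{Sampling framework}

For random elements of a separable Hilbert space, $Y_n|\sn\Rightarrow_pY$ means
that $\E[\chi(Y_n)\mid\sn]\pto\E\chi(Y)$ for all bounded continuous $\chi$. A
countable family of bounded Lipschitz functions determines weak convergence.
Hence it suffices to consider Lipschitz $\chi$, and the property holds if and
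only if every subsequence has a further subsequence along which the conditional
laws converge weakly almost surely. The continuous mapping theorem and the
Cram\'er--Wold device (applied in rational directions) therefore carry over.

The errors are $u_l=B(c_ns_l)$, where $B$ is a mean-zero stationary random field
that is independent of the locations. Its covariance function $\sigma_B$ is
continuous, and
\begin{equation}
\int|\sigma_B|<\infty,\qquad\int\sigma_B>0,\qquad c_n\to\infty,\qquad
c_n^d/n\to a\in[0,\infty).\label{eq:frame}
\end{equation}
Define
\[
\gamma=a\sigma_B(0)+\int\sigma_B,\qquad
\kappa=\frac{a\sigma_B(0)}{\gamma}\in[0,1),\qquad
x_l=\frac{c_n^{d/2}}{n\sqrt\gamma}\,u_l,
\]
and $h_\kappa(s)=\kappa+(1-\kappa)g(s)$. Under its moment, mixing and design
conditions, Theorem 3.2 of Lahiri (2003) yields
\begin{equation}
\sum_lf(s_l)x_l\,\Big|\,\sn\Rightarrow_p
\mathcal N\Big(0,\int f^2h_\kappa\,dG\Big)
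\quad\text{for all continuous }f:\cS\to\R.\label{eq:clt}
\end{equation}
MW's theorem assumes Lahiri's conditions. We use only their consequences, and
call the errors \emph{weakly correlated} if (\ref{eq:frame}) and (\ref{eq:clt})
hold. The second part of the following lemma shows that the benchmark model
qualifies with no further restriction on $c_n$.

\begin{lemma}\label{lem:moments}
Suppose (\ref{eq:frame}) holds. Then

(i) $\Gamma_n=\sum_{l,m}|\E[x_lx_m\mid\sn]|=O_p(1)$;

(ii) if $B$ is Gaussian, (\ref{eq:clt}) holds.
\end{lemma}

\subsection{Weighted averages with vector-valued weights}

If $\mb b_1,\ldots,\mb b_n\in\ell^2$ are functions of $\sn$, then
\begin{equation}
\E\Big[\Big\|\sum_l\mb b_lx_l\Big\|^2\,\Big|\,\sn\Big]
=\sum_{l,m}\langle\mb b_l,\mb b_m\rangle\,\E[x_lx_m\mid\sn]
\leq\Gamma_n\max_l\|\mb b_l\|^2.\label{eq:key}
\end{equation}
This bound extends (\ref{eq:clt}) in one step to weights that are both estimated
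and infinite dimensional.

To describe the limit, let $\xi$ be Gaussian white noise on $L^2(G)$, that is,
the centered Gaussian process with $\E[\xi(f_1)\xi(f_2)]=\int f_1f_2\,dG$. For a
continuous function $\mb w=(w_1,w_2,\ldots):\cS\to\ell^2$ and $\kappa\in[0,1]$,
set $w_0=1$ and
\[
X_j=\xi(h_\kappa^{1/2}w_j),\qquad\mb X=(X_1,X_2,\ldots),\qquad
Y^\kappa=(X_0,\mb X).
\]
Since $\E\|\mb X\|^2=\int\|\mb w\|^2h_\kappa\,dG<\infty$, $Y^\kappa$ is a random
element of $\R\times\ell^2$.

\begin{lemma}\label{lem:clt}
Let $\hat{\mb w}_1,\ldots,\hat{\mb w}_n\in\ell^2$ be functions of $\sn$ with
\begin{equation}
\delta_n=\max_l\|\hat{\mb w}_l-\mb w(s_l)\|\pto0\label{eq:unif}
\end{equation}
for a nonrandom continuous $\mb w:\cS\to\ell^2$. Under weak correlation,
$\left(\sum_lx_l,\sum_l\hat{\mb w}_lx_l\right)|\,\sn\Rightarrow_pY^\kappa$.
\end{lemma}

\subsection{Projection, kernel and SCPC t-statistics}

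Call a t-statistic \emph{regular} if, for $\sn$ in a set with probability
tending to one, it has the form (\ref{eq:ratio}) as a function of $\mb u$, and
its weights satisfy (\ref{eq:unif}) for a nonrandom, continuous and nonzero
$\mb w$ with $\int\mb w\,dG=0$.

By Mercer's theorem, $\bar k(r,s)=\sum_j\lambda_j\varphi_j(r)\varphi_j(s)$
uniformly on $\cS\times\cS$, where the eigenfunctions $\varphi_j$ with
$\lambda_j>0$ are continuous and orthonormal in $L^2(G)$. Put
\[
\mb v(s)=(\sqrt{\lambda_1}\varphi_1(s),\sqrt{\lambda_2}\varphi_2(s),\ldots),
\]
with zero entries where $\lambda_j=0$, so that
$\bar k(r,s)=\langle\mb v(r),\mb v(s)\rangle$. We regard $\R^q$ as a subspace of
$\ell^2$.

\begin{lemma}\label{lem:regular}
The statistics (a), (b) and (c) are regular. Their limit weights are $\mb w$,
$\mb v$ and $q^{-1/2}(\varphi_1,\ldots,\varphi_q)$, respectively.
\end{lemma}

\begin{remark}
Lemma \ref{lem:regular} takes the place of MW's Lemmas 5 and 10. Their analysis
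also gives a rate of convergence for eigenfunctions and limit distributions
under strong correlation. The size theorem needs neither, and we do not pursue
them.
\end{remark}

\subsection{Limiting null rejection probabilities}

Let $\Pi_\kappa(t)=\PP(X_0^2>t\|\mb X\|^2)$.

\begin{lemma}\label{lem:limit}
Let $\mb w:\cS\to\ell^2$ be continuous and nonzero, with $\int\mb w\,dG=0$.

(i) For each $\kappa\in[0,1]$, $X_0^2/\|\mb X\|^2$ lies in $(0,\infty)$ almost
surely and has a positive density there. The function $\Pi_\kappa(t)$ is jointly
continuous on $[0,1]\times(0,\infty)$.

(ii) $\Pi_\kappa(t)=\PP(\sum_i\omega_iZ_i^2>0)$, where the $Z_i$ are i.i.d.\
standard normal and the $\omega_i$ are the eigenvalues of the integral operator
$L$ on $L^2(G)$ with kernel
\[
h_\kappa(r)^{1/2}\,\big(1-t\langle\mb w(r),\mb w(s)\rangle\big)\,
h_\kappa(s)^{1/2}.
\]
If $\mb w$ takes values in $\R^q$, the nonzero $\omega_i$ are the nonzero
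eigenvalues of $\diag(1,-t\mb I_q)\mb\Omega$, where
$\mb\Omega=(\int w_iw_jh_\kappa\,dG)_{i,j=0}^q$.
\end{lemma}

The ratio (\ref{eq:ratio}) is unchanged when $x_l$ replaces $u_l$. By Lemma
\ref{lem:clt}, Lemma \ref{lem:limit} (i) and the continuous mapping theorem,
every regular t-statistic thus satisfies, under weak correlation,
\begin{equation}
\PP(\tau_n^2>t\mid\sn)\pto\Pi_\kappa(t)\qquad\text{for all }t>0.\label{eq:rej}
\end{equation}

\section{Size control}

\subsection{Large samples and weak correlation}

By Lemma \ref{lem:limit} (i) and compactness of $[0,1]$, the function
\[
\Pi(t)=\sup_{0\leq\kappa<1}\Pi_\kappa(t)=\max_{0\leq\kappa\leq1}\Pi_\kappa(t)
\]
is continuous and decreases strictly from one to zero. Let $\cvb>0$ solve
$\Pi(\cvb^2)=\alpha$. Lemma \ref{lem:limit} (ii), which has no other role, shows
that this is the constant that MW define through eigenvalues. The next result
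therefore contains their Theorem 7.

\begin{theorem}\label{thm:main}
Let $\tau_n$ be one of the statistics (a), (b), (c), or any other regular
t-statistic, and let $\cv_n$ satisfy (\ref{eq:cv}). Then
$\max(\cvb^2-\cv_n^2,0)\pto0$. Under weak correlation, for every $\epsilon>0$,
\begin{equation}
\PP\big(\PP(\tau_n^2\geq\cv_n^2\mid\sn)>\alpha+\epsilon\big)\to0,
\qquad\text{and}\qquad
\limsup_{n\to\infty}\PP(\tau_n^2\geq\cv_n^2)\leq\alpha.\label{eq:size}
\end{equation}
\end{theorem}

As in MW, the reason is that (\ref{eq:cv}) already guards against every value of
$\kappa$. Given $\kappa\in[0,1)$, let
\begin{equation}
a_\kappa=\frac{\kappa\int\sigma_B^0}{(1-\kappa)\sigma_B^0(0)},\qquad
c_n(\kappa)=\max\big\{c_{n,0},\,(a_\kappa n+\sqrt n)^{1/d}\big\}.
\label{eq:match}
\end{equation}
Then $c_n(\kappa)\geq c_{n,0}$, $c_n(\kappa)\to\infty$ and
$c_n(\kappa)^d/n\to a_\kappa$. By Lemma \ref{lem:moments} (ii), the benchmark
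model with $c=c_n(\kappa)$ is weakly correlated with parameter $\kappa$. The
term $\sqrt n$ makes this true even if $\kappa=0$ and $c_{n,0}$ is constant.

\subsubsection{Implications for SCPC}

The condition $\lambda_q>\lambda_{q+1}$ fails for some $q$ in symmetric designs,
such as the uniform distribution on a disk. The SCPC weights then need not
converge. The test is still valid, because the data and the benchmark model use
the same weights.

\begin{corollary}\label{cor:ties}
Fix $q_{\max}$ with $\lambda_{q_{\max}}>0$; for the exponential kernel, every
$q_{\max}$ qualifies. Let $\tau_n$ be the SCPC statistic with
$\hat q_n\leq q_{\max}$ components, where $\hat q_n$ and the choice of
eigenvectors are functions of $\sn$, and let $\cv_n$ satisfy (\ref{eq:cv}). Then
(\ref{eq:size}) holds under weak correlation, whether or not there are ties
among the $\lambda_j$.
\end{corollary}

\begin{remark}
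MW's Theorem 11 allows for such a choice of $\hat q_n$, but requires a gap at
every $q\leq q_{\max}$.
\end{remark}

\subsection{Finite Gaussian samples}

Now hold $n$ and the locations fixed. Let $\mb u\sim\mathcal N(0,\mb\Sigma)$
under $\PP_{\mb\Sigma}$, and let
$\tau^2=(\mb l'\mb u)^2/\|\mb W'\mb u\|^2$ for an $n\times q$ matrix $\mb W$.
For $\cv>0$, put $\mb D=\diag(1,-\cv^2\mb I_q)$ and $\mb W^0=[\mb l,\mb W]$. We
compare a benchmark covariance matrix $\mb\Sigma_0$ with a covariance matrix
$\mb\Sigma_1=\int\mb\Sigma(\theta)\,dF(\theta)$, where $F$ is a probability
distribution over covariance matrices $\mb\Sigma(\theta)$. For a matrix with
real eigenvalues, $\lambda_i(\cdot)$ is the $i$th largest.

\begin{theorem}\label{thm:finite}
Suppose $\mb\Omega_0=\mb W^{0\prime}\mb\Sigma_0\mb W^0$ and all
$\mb\Omega(\theta)=\mb W^{0\prime}\mb\Sigma(\theta)\mb W^0$ are nonsingular. For
an invertible real matrix $\mb P$, let
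\[
\mb A_0=\mb D\mb\Omega_0,\qquad
\mb A(\theta)=\mb P^{-1}\mb D\mb\Omega(\theta)\mb P,\qquad
\bar{\mb A}(\theta)=\tfrac12(\mb A(\theta)+\mb A(\theta)'),
\]
where $\mb\Sigma_0$ and $\mb\Sigma(\theta)$ are scaled so that
$\lambda_1(\mb A_0)=\lambda_1(\mb A(\theta))=1$. For $i=1,\ldots,q$, define
\[
\nu_i(\theta)=\lambda_{q+1-i}(-\bar{\mb A}(\theta))
-\lambda_1(\bar{\mb A}(\theta))\,\lambda_{q+1-i}(-\mb A_0)
-\mb 1[i=1]\,\big(\lambda_1(\bar{\mb A}(\theta))-1\big).
\]
If $\sum_{i=1}^j\int\nu_i\,dF\geq0$ for $j=1,\ldots,q$, then
$\PP_{\mb\Sigma_1}(\tau^2>\cv^2)\leq\PP_{\mb\Sigma_0}(\tau^2>\cv^2)$.
\end{theorem}

\begin{remark}
MW's Theorem 8 is the case in which the columns of $\mb P$ are eigenvectors of
$\mb A_0$ and the last probability equals $\alpha$. The main saving in our proof
is the equivalence (\ref{eq:lmi}) below, which does the work of their Lemmas 13
and 14.
\end{remark}

\appendix
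\section{Appendix}

\noindent\textbf{Proof of Lemma \ref{lem:moments}:} (i) By a change of
variables,
\begin{equation}
\E\big[c_n^d|\sigma_B(c_n(s_1-s_2))|\,\big|\,s_1\big]\leq\sup g\int|\sigma_B|.
\label{eq:row}
\end{equation}
Thus $\gamma\,\E\Gamma_n\leq(c_n^d/n)\sigma_B(0)+\sup g\int|\sigma_B|$, which is
bounded.

(ii) The sum in (\ref{eq:clt}) is conditionally normal with mean zero and
variance $\gamma^{-1}n^{-2}\sum_{l,m}H_{lm}$, where
$H_{lm}=c_n^df(s_l)f(s_m)\sigma_B(c_n(s_l-s_m))$. The law of large numbers gives
$n^{-2}\sum_lH_{ll}\pto a\sigma_B(0)\int f^2dG$. Extending $fg$ by zero outside
$\cS$,
\[
\E H_{12}=\int\sigma_B(z)\int(fg)(s+z/c_n)\,(fg)(s)\,ds\,dz
\to\Big(\int\sigma_B\Big)\int f^2g\,dG,
\]
by continuity of translation in $L^2(\R^d)$ and dominated convergence. By
(\ref{eq:row}), $\E|H_{12}H_{13}|=O(1)$ and $\E H_{12}^2=O(c_n^d)$. Terms with no
common index are independent, so
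$\Var(n^{-2}\sum_{l\neq m}H_{lm})=O(n^{-1}+c_n^dn^{-2})\to0$. The conditional
variance therefore converges in probability to $\int f^2h_\kappa\,dG$.
$\blacksquare$

\bigskip
\noindent\textbf{Proof of Lemma \ref{lem:clt}:} Let $\mb w^{(p)}$ be $\mb w$
with all coordinates after the $p$th set to zero. By Dini's theorem,
$\varepsilon_p=\sup_s\|\mb w(s)-\mb w^{(p)}(s)\|\to0$. Write
$Y_n=(\sum_lx_l,\sum_l\hat{\mb w}_lx_l)$, and let $Y_n^{(p)}$ and $Y^{(p)}$ be
the versions of $Y_n$ and $Y^\kappa$ with weights $\mb w^{(p)}$. If $\chi$ is
bounded with Lipschitz constant one, (\ref{eq:key}) gives
\begin{multline*}
\big|\E[\chi(Y_n)\mid\sn]-\E\chi(Y^\kappa)\big|\\
\leq\Gamma_n^{1/2}(\delta_n+\varepsilon_p)
+\big|\E[\chi(Y_n^{(p)})\mid\sn]-\E\chi(Y^{(p)})\big|
+\varepsilon_p\sup h_\kappa^{1/2}.
\end{multline*}
For fixed $p$, the middle term is $o_p(1)$ by (\ref{eq:clt}) and the
Cram\'er--Wold device. Since $\Gamma_n=O_p(1)$, the result follows on letting
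$n\to\infty$ and then $p\to\infty$. $\blacksquare$

\bigskip
\noindent\textbf{Proof of Lemma \ref{lem:regular}:} If $\mb w:\cS\to\ell^2$ is
continuous with mean zero, then
\begin{equation}
\E\Big\|n^{-1}\sum_l\mb w(s_l)\Big\|^2\leq n^{-1}\sup\|\mb w\|^2.\label{eq:lln}
\end{equation}
So (\ref{eq:unif}) is preserved when the weights are replaced by their
deviations from their sample mean, that is, when $\mb u$ is replaced by
$\mb M\mb u$ in the denominator of (\ref{eq:ratio}). This settles (a).

(b) The function $\mb v$ is continuous, since
$\|\mb v(r)-\mb v(s)\|^2=\bar k(r,r)-2\bar k(r,s)+\bar k(s,s)$. It has mean zero,
since $\|\int\mb v\,dG\|^2=\iint\bar k\,dG\,dG=0$. Let
$\bar{\mb v}=n^{-1}\sum_l\mb v(s_l)$, and let $\mb V$ be the $n\times\infty$
matrix with rows $(\mb v(s_l)-\bar{\mb v})'$. The difference $k-\bar k$ is a sum
of functions of one argument, which demeaning removes. Hence
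$\mb M\mb K\mb M=\mb V\mb V'$. So (\ref{eq:ratio}) holds with
$\hat{\mb w}_l=\mb v(s_l)-\bar{\mb v}$, and $\delta_n=\|\bar{\mb v}\|\pto0$ by
(\ref{eq:lln}).

(c) Consider the operators on $\ell^2$
\[
\hat{\mb\Lambda}=n^{-1}\mb V'\mb V
=n^{-1}\sum_l\mb v(s_l)\mb v(s_l)'-\bar{\mb v}\bar{\mb v}',\qquad
\mb\Lambda=\int\mb v\mb v'\,dG=\diag(\lambda_1,\lambda_2,\ldots).
\]
Apply (\ref{eq:lln}) to $\mb v\mb v'-\mb\Lambda$, viewed as a square summable
array. It shows that $\hat{\mb\Lambda}\pto\mb\Lambda$ in the Frobenius norm, and
hence in the operator norm $\|\cdot\|$. The singular value decomposition of
$\mb V$ is
\begin{equation}
\mb V=\sum_{j:\hat\lambda_j>0}\hat\lambda_j^{1/2}\,\mb r_j\hat{\mb e}_j',
\label{eq:svd}
\end{equation}
where the $\hat{\mb e}_j$ are orthonormal eigenvectors of $\hat{\mb\Lambda}$
with eigenvalues $\hat\lambda_1\geq\hat\lambda_2\geq\cdots$. Weyl's inequality
gives $|\hat\lambda_j-\lambda_j|\leq\|\hat{\mb\Lambda}-\mb\Lambda\|$.

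Choose $\lambda_{q+1}<b_1<b_2<\lambda_q$ and a continuous function $\psi$ with
$\psi(z)=0$ for $z\leq b_1$ and $\psi(z)=(qz)^{-1/2}$ for $z\geq b_2$. With
probability tending to one, $\hat\lambda_{q+1}<b_1$ and $\hat\lambda_q>b_2$. In
that event,
$\mb V\psi(\hat{\mb\Lambda})=q^{-1/2}\sum_{j\leq q}\mb r_j\hat{\mb e}_j'$, so
$\mb Q_n=\mb V\psi(\hat{\mb\Lambda})^2\mb V'$ and (\ref{eq:ratio}) holds with
\[
\hat{\mb w}_l=\psi(\hat{\mb\Lambda})\,(\mb v(s_l)-\bar{\mb v}).
\]
Moreover, $\|\psi(\hat{\mb\Lambda})-\psi(\mb\Lambda)\|\pto0$. This is clear for
polynomials, and it extends to $\psi$ by uniform approximation on
$[0,\sup\|\mb v\|^2]$, which contains both spectra. Thus (\ref{eq:unif}) holds
with $\mb w=\psi(\mb\Lambda)\mb v=q^{-1/2}(\varphi_1,\ldots,\varphi_q,0,\ldots)$.
$\blacksquare$

\bigskip
\noindent\textbf{Proof of Lemma \ref{lem:limit}:} (i) The function $h_\kappa$ is
bounded away from zero and $\mb w$ is nonzero, so $\mb X\neq0$ almost surely. The
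variable $Z=\xi(h_\kappa^{-1/2})$ has covariance $\int w_j\,dG$ with $X_j$, which
is one for $j=0$ and zero otherwise. Hence $Z$ is independent of
$(X_0-Z/\Var Z,\ \mb X)$. Given this pair, $X_0$ is normal with positive
variance, so $X_0^2/\|\mb X\|^2$ has a positive density on $(0,\infty)$. The same
is then true unconditionally. Next,
\[
\E\|Y^{\kappa'}-Y^\kappa\|^2
=\int(h_{\kappa'}^{1/2}-h_\kappa^{1/2})^2(1+\|\mb w\|^2)\,dG\to0
\quad\text{as }\kappa'\to\kappa .
\]
So $X_0^2/\|\mb X\|^2-t$ is continuous in probability in $(\kappa,t)$. As it has
no atom at zero, $\Pi_\kappa(t)$ is continuous.

(ii) With $f_j=h_\kappa^{1/2}w_j$, we have
$Lf=\langle f_0,f\rangle f_0-t\sum_{j\geq1}\langle f_j,f\rangle f_j$ and
$\sum_j\|f_j\|^2<\infty$. So $L$ is compact and self-adjoint. Take an orthonormal
basis $(e_i)$ of $L^2(G)$ with $Le_i=\omega_ie_i$, and let $Z_i=\xi(e_i)$. The
vector with entries $X_{j,p}=\sum_{i\leq p}\langle f_j,e_i\rangle Z_i$, $j\geq0$,
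converges to $Y^\kappa$ in mean square as $p\to\infty$, and
\[
X_{0,p}^2-t\sum_{j\geq1}X_{j,p}^2
=\sum_{i,i'\leq p}\langle e_i,Le_{i'}\rangle Z_iZ_{i'}
=\sum_{i\leq p}\omega_iZ_i^2 .
\]
Hence $X_0^2-t\|\mb X\|^2=\sum_i\omega_iZ_i^2$. In the finite-dimensional case,
$L=\Phi\diag(1,-t\mb I_q)\Phi^*$, where $\Phi:\R^{q+1}\to L^2(G)$ has columns
$f_0,\ldots,f_q$ and $\Phi^*\Phi=\mb\Omega$. Moving the factor $\Phi$ from the
left to the right preserves the nonzero eigenvalues and their multiplicities.
$\blacksquare$

\bigskip
\noindent\textbf{Proof of Theorem \ref{thm:main}:} By Lemma \ref{lem:regular},
$\tau_n$ is regular. Let $0<t<\cvb^2$. Then $\Pi(t)>\alpha$, so
$\Pi_{\kappa'}(t)>\alpha$ for some $\kappa'\in[0,1)$. Applied to the benchmark
sequence (\ref{eq:match}), (\ref{eq:rej}) gives
\[
\PP^0_{c_n(\kappa')}(\tau_n^2>t\mid\sn)\pto\Pi_{\kappa'}(t)>\alpha .
\]
By (\ref{eq:cv}), the left side is at most $\alpha$ whenever $\cv_n^2\leq t$.
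Thus $\PP(\cv_n^2\leq t)\to0$ for every such $t$, which is the first claim.

Now let $\kappa$ be the parameter of the data. Since
$\Pi_\kappa(\cvb^2)\leq\alpha$, continuity provides $0<t<\cvb^2$ with
$\Pi_\kappa(t)<\alpha+\epsilon$. With probability tending to one, $\cv_n^2>t$,
and then
\[
\PP(\tau_n^2\geq\cv_n^2\mid\sn)\leq\PP(\tau_n^2>t\mid\sn)
=\Pi_\kappa(t)+o_p(1).
\]
This proves the first part of (\ref{eq:size}). The second follows by taking
expectations and letting $\epsilon\to0$. $\blacksquare$

\bigskip
\noindent\textbf{Proof of Corollary \ref{cor:ties}:} The exponential kernel has
a strictly positive Fourier transform. So
$\iint f(r)\bar k(r,s)f(s)\,dG(r)\,dG(s)>0$ for all nonzero $f\in L^2(G)$ with
mean zero, and all its $\lambda_j$ are positive.

Let $\kappa$ be the parameter of the data. By (\ref{eq:cv}), it suffices to show
that
\[
\Delta_n=\sup_t\big|\PP(\tau_n^2\geq t\mid\sn)
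-\PP^0_{c_n(\kappa)}(\tau_n^2\geq t\mid\sn)\big|\pto0 .
\]
We use the notation of the proof of Lemma \ref{lem:regular}, where
$\hat{\mb\Lambda}\pto\mb\Lambda$ was shown without a gap. By Lemma
\ref{lem:clt}, $(\mb l'\mb x,\mb V'\mb x)$ has the same conditional limit in both
models, namely $Y^\kappa$ with weights $\mb v$. From any subsequence, extract one
along which these three convergences hold almost surely, and fix a sequence of
locations for which they hold.

For $j\leq q_{\max}$, we have $\hat\lambda_j\to\lambda_j>0$ and
$\hat\lambda_j\hat{\mb e}_j=\mb\Lambda\hat{\mb e}_j+o(1)$. Since $\mb\Lambda$ is
compact, every subsequence has a further one along which $\hat q_n$ equals a
constant $q$ and each $\hat{\mb e}_j$, $j\leq q$, converges in norm to a unit
vector $\mb e_j$ with $\mb\Lambda\mb e_j=\lambda_j\mb e_j$. By (\ref{eq:svd}),
$\mb r_j'\mb x=\hat\lambda_j^{-1/2}\langle\hat{\mb e}_j,\mb V'\mb x\rangle$. So
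along this subsequence, in both models, $\tau_n^2$ converges in distribution to
the ratio of Lemma \ref{lem:limit} with weights
$w_j=(q\lambda_j)^{-1/2}\langle\mb e_j,\mb v\rangle$, $j\leq q$. These have mean
zero and $\int w_j^2\,dG=1/q$. The limiting distribution function is therefore
continuous, the convergence to it is uniform, and $\Delta_n\to0$. As the
subsequences were arbitrary, $\Delta_n\pto0$. $\blacksquare$

\bigskip
\noindent\textbf{Proof of Theorem \ref{thm:finite}:} Suppose
$\mb W^{0\prime}\mb u\sim\mathcal N(0,\mb\Omega)$ with $\mb\Omega$ positive
definite. The matrix $\mb D\mb\Omega$ is similar to
$\mb\Omega^{1/2}\mb D\mb\Omega^{1/2}$, which has one positive and $q$ negative
eigenvalues by Sylvester's law of inertia. With
$\eta_i=-\lambda_{i+1}(\mb D\mb\Omega)/\lambda_1(\mb D\mb\Omega)$, so that
$0<\eta_1\leq\cdots\leq\eta_q$, the rejection probability is
\begin{equation}
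\PP\Big(Z_0^2>\sum_{i=1}^q\eta_iZ_i^2\Big)
=\E\exp\Big(-\frac{\sum_i\eta_iZ_i^2}{2\sin^2\vartheta}\Big)
=\E\prod_{i=1}^q\Big(1+\frac{\eta_i}{\sin^2\vartheta}\Big)^{-1/2}.
\label{eq:polar}
\end{equation}
Here we wrote $Z_0=R\sin\vartheta$, with $\vartheta$ uniform on $[0,2\pi]$ and
independent of $R$, and $\PP(R^2>z)=e^{-z/2}$. (This is the device of Craig
(1991), and the result is the formula of Bakirov and Sz\'ekely (2005) that MW
use.) Furthermore, $1/\lambda_1(\mb D\mb\Omega)$ is the largest eigenvalue of
$\mb\Omega^{-1/2}\mb D^{-1}\mb\Omega^{-1/2}$. Therefore
\begin{equation}
\lambda_1(\mb D\mb\Omega)\geq1\quad\Longleftrightarrow\quad
\mb\Omega-\mb D^{-1}\text{ is positive semidefinite.}\label{eq:lmi}
\end{equation}

From now on, let $\eta_i$ and $\bar\eta_i$ be the ratios for $\mb\Omega_0$ and
$\mb\Omega_1=\int\mb\Omega(\theta)\,dF$. Put
$\mb A_1=\int\mb A(\theta)\,dF=\mb P^{-1}\mb D\mb\Omega_1\mb P$ and
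$\beta=\lambda_1(\mb A_1)$. The right side of (\ref{eq:lmi}) is preserved under
averaging, so $\beta\geq1$.

For $m\leq q+1$, Schur triangularization of $\mb A_1$ provides a real matrix
$\mb U$ with $m$ orthonormal columns such that
\begin{equation}
\sum_{i\leq m}\lambda_i(\mb A_1)=\tr\mb U'\mb A_1\mb U
=\int\tr\mb U'\bar{\mb A}(\theta)\mb U\,dF
\leq\int\sum_{i\leq m}\lambda_i(\bar{\mb A}(\theta))\,dF.\label{eq:fan}
\end{equation}
The inequality is Fan's (1949) maximum principle: for symmetric $\mb S$,
$\tr\mb U'\mb S\mb U\leq\sum_{i\leq m}\lambda_i(\mb S)$. Taking $m=1$ gives
$\beta\leq\bar\beta=\int\lambda_1(\bar{\mb A}(\theta))\,dF$. For matrices of
order $q+1$, $\lambda_{q+1-i}(-\mb A)=-\lambda_{i+1}(\mb A)$. The hypothesis on
the $\nu_i$ thus says that, for $m=j+1$, the right side of (\ref{eq:fan}) is at
most $1-\bar\beta\sum_{i\leq j}\eta_i$. Using $1\leq\beta\leq\bar\beta$,
\[
\beta\Big(1-\sum_{i\leq j}\bar\eta_i\Big)
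\leq1-\bar\beta\sum_{i\leq j}\eta_i
\leq\beta\Big(1-\sum_{i\leq j}\eta_i\Big).
\]
So all partial sums of $\bar\eta_i-\eta_i$ are nonnegative. For $z>0$, the
numbers $1/(z+\bar\eta_i)$ are positive and nonincreasing in $i$. Concavity of
the logarithm and summation by parts then give
\[
\sum_{i=1}^q\log\frac{z+\bar\eta_i}{z+\eta_i}
\geq\sum_{i=1}^q\frac{\bar\eta_i-\eta_i}{z+\bar\eta_i}\geq0 .
\]
Setting $z=\sin^2\vartheta$ shows that (\ref{eq:polar}) is no larger for the
$\bar\eta_i$ than for the $\eta_i$. $\blacksquare$

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}
\setlength{\itemsep}{2pt}}

\item \textsc{Bakirov, N.~K., and G.~J. Sz\'ekely} (2005): ``Student's t-Test
for Gaussian Scale Mixtures,'' \emph{Zapiski Nauchnykh Seminarov POMI}, 328,
5--19.

\item \textsc{Craig, J.~W.} (1991): ``A New, Simple and Exact Result for
Calculating the Probability of Error for Two-Dimensional Signal
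Constellations,'' \emph{Proceedings of IEEE MILCOM '91}, 571--575.

\item \textsc{Dehling, H., O.~Sh. Sharipov, and M. Wendler} (2015): ``Bootstrap
for Dependent Hilbert Space-Valued Random Variables with Application to von
Mises Statistics,'' \emph{Journal of Multivariate Analysis}, 133, 200--215.

\item \textsc{Fan, K.} (1949): ``On a Theorem of Weyl Concerning Eigenvalues of
Linear Transformations I,'' \emph{Proceedings of the National Academy of
Sciences}, 35, 652--655.

\item \textsc{Lahiri, S.~N.} (2003): ``Central Limit Theorems for Weighted Sums
of a Spatial Process under a Class of Stochastic and Fixed Designs,''
\emph{Sankhy\=a}, 65, 356--388.

\item \textsc{M\"uller, U.~K., and M.~W. Watson} (2021): ``Spatial Correlation
Robust Inference,'' arXiv:2102.09353. Journal version: \emph{Econometrica}, 90
(2022), 2901--2935.

\item \textsc{Rosasco, L., M. Belkin, and E. De Vito} (2010): ``On Learning with
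Integral Operators,'' \emph{Journal of Machine Learning Research}, 11, 905--934.

\item \textsc{Sch\"olkopf, B., A. Smola, and K.-R. M\"uller} (1998): ``Nonlinear
Component Analysis as a Kernel Eigenvalue Problem,'' \emph{Neural Computation},
10, 1299--1319.

\item \textsc{Zwald, L., and G. Blanchard} (2005): ``On the Convergence of
Eigenspaces in Kernel Principal Component Analysis,'' \emph{Advances in Neural
Information Processing Systems}, 18, 1649--1656.

\end{list}

\end{document}
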